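\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\large\bf Minimax density estimation and minimal observation time\\ for sampled fractional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract --} We determine how the roughness of a fractional diffusion governs the estimation of its stationary density. The equation is driven by a $d$-dimensional fractional Brownian motion of any index $H\in(0,1)$. Its drift is $\mathcal C^1$ and Lipschitz, contracts outside a ball, and may be slightly repulsive inside. For a density of smoothness $\beta>1/H$ and a record of length $T$, the minimax quadratic risk, integrated or pointwise, is of order $T^{2H-2}$ plus $1/T$, $\ln T/T$ or $T^{-2\beta/(2\beta+d-1/H)}$, according as $dH<1$, $dH=1$ or $dH>1$. If the model also contains an unknown bi-Lipschitz change of coordinates and $n$ values are sampled at times independent of the process, the best design adds a term of order $n^{-2\beta/(2\beta+d)}$. This gives the order of the shortest observation time compatible with the rate of independent data. It agrees with Lejeune's sufficient time for $H\le1/2$, and can be polynomially longer for $H>1/2$.

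\section{Introduction}

How long must a stationary process be observed if $n$ of its values are to estimate the marginal density $f$ as well as $n$ independent ones? Since Castellana and Leadbetter \cite{CL} and Bosq \cite{Bosq}, the answer has been expected to depend on the roughness of the paths. Blanke and Pumo \cite{BP} and Lejeune \cite{Lej} measure roughness by an exponent $\gamma_0$ such that the density of $(X_0,X_u)$ is $O(u^{-\gamma_0})$ for small $u$. Assuming also integrable dependence at long lags, Lejeune shows that histograms and univariate frequency polygons with bin width $h$ keep their i.i.d.\ rates when the sampling step is at least of order
\begin{equation}\label{step}
\delta^*(h)=h^d\ \ (\gamma_0<1),\qquad h^d\ln(e/h)\ \ (\gamma_0=1),\qquad h^{d/\gamma_0}\ \ (\gamma_0>1).
\end{equation}
He concludes that rougher paths are more informative, and raises the question of an optimal sampling strategy and that of non-Gaussian processes. Condition \eqref{step} is a sufficient one, for particular estimators and one design. Blanke and Bosq \cite{BB} give minimax rates for continuous records over classes defined through bivariate densities, but such bounds do not say what is possible in a given dynamical model.

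The standard non-Gaussian model with adjustable roughness is the equation
\begin{equation}\label{sde}
\dd S_t=b(S_t)\,\dd t+\dd B_t
\end{equation}
in $\R^d$, where $B$ is a fractional Brownian motion of index $H$. Here $\gamma_0=dH$. The Markov case $H=1/2$ is well understood: see \cite{DR,Str,AG1} for continuous records and \cite{BN,AG2,AG3} for sampled data. For $H\ne1/2$, Bertin, Klutchnikoff, Panloup and Varvenne \cite{BKPV} obtained rates under a contractive drift. The best bounds we know are those of Amorino, Nualart, Panloup and Sieber \cite{ANPS}, who allow a weak repulsion in a ball. For a density of smoothness $\beta$ and a continuous record, they bound the pointwise quadratic risk by $T^{-r+\epsilon}$, where
\[
r=\frac{2\beta(1-H)}{\beta+d}\ \ (H>\tfrac12),\qquad
r=\frac{2\beta}{2\beta+\max(2d-\frac1H,\frac{4d}{5-2H})}\wedge\frac{2\beta(1-H)}{\beta+d}\ \ (H<\tfrac12).
\]
Their Remark 6 notes that exponentially decaying covariances would give the exponent $2\beta/(2\beta+d-1/H)$ when $d\ge1/H$, whereas the actual decay is polynomial. We know of no earlier nonparametric lower bound for $H\neq1/2$. The Markov constructions prescribe a density and obtain the drift from the Fokker--Planck equation, which is not available here.

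We find the minimax rate for every $H$ and $d$, for $\mathcal C^1$ drifts of the type considered in \cite{ANPS} and $\beta>1/H$. For a continuous record it is
\begin{equation}\label{rate}
\rho_\beta(T)=T^{2H-2}+
\begin{cases}
T^{-1}&\text{if } dH<1,\\
T^{-1}\ln T&\text{if } dH=1,\\
T^{-2\beta/(2\beta+d-1/H)}&\text{if } dH>1.
\end{cases}
\end{equation}
This improves the exponents above in every case. The threshold $1/H$ is the natural one, since we show that a Lipschitz drift already produces a density of smoothness $1/H$. When $S$ is seen through an unknown bi-Lipschitz change of coordinates at $n$ times of $[0,T]$, chosen independently of the process, the minimax rate over designs and estimators is $n^{-2\beta/(2\beta+d)}+\rho_\beta(T)$. Hence, for $H\le1/2$, no design and no estimator can shorten the order of the time given by \eqref{step}. For $H>1/2$ long memory imposes a second constraint, which can force the step to tend to infinity.

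Section \ref{prelim} describes the model and the designs. Section \ref{upper} gives the upper bounds and the regularity of the density, and Section \ref{lower} the lower bounds and the minimal time. Section \ref{disc} discusses their scope. All proofs are in Section \ref{proofs}.

\section{Preliminaries and notations}\label{prelim}

Fix $d\ge1$ and $H\in(0,1)$. Let $W$ be a two-sided Brownian motion in $\R^d$, and let $\F_t$ be generated by its increments before $t$. We normalize $B$ by
\[
B_t-B_r=\int\{k(t-s)-k(r-s)\}\,\dd W_s,\qquad k(u)=\frac{u^{H-1/2}}{\Gamma(H+1/2)}\mathbf 1_{\{u>0\}}.
\]
The observed process is $X_t=\Phi(S_t)$, where $S$ is the stationary solution of \eqref{sde}, and $f$ is the density of $X_0$. We call $\Phi=\id$ the \emph{additive} case. For $d=1$, a general $\Phi$ is Lamperti's way of writing a state-dependent diffusion coefficient.

\subsection{Sampling schemes}
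A \emph{design} is a set of observed times $t_1<\dots<t_n$. It may be random, but it is independent of $W$ and its law does not depend on $(b,\Phi)$. The lower bounds cover all designs. The upper bounds use the three schemes of \cite{Lej}, with an arbitrary step $\delta=T/n$ and a fixed constant $C_1$. Throughout, $T\ge2$.

\medskip\noindent\textbf{Periodic sampling} -- $t_i=i\delta$.

\medskip\noindent\textbf{Renewal sampling} -- The gaps are i.i.d.\ with mean $\delta$, and the renewal density is at most $C_1/\delta$.

\medskip\noindent\textbf{Jittered sampling} -- The variables $t_i-i\delta$ are i.i.d.\ on $[-\delta/2,\delta/2]$, with density at most $C_1/\delta$.

\subsection{Mean integrated squared error}
We write $\MISE(\hat f)=\E\|\hat f-f\|_2^2$, and $\mathrm{IV}(\hat f)$ for the integral of $\mathrm{Var}\,\hat f(x)$ over $\R^d$. Let $\Delta_yf=f(\cdot+y)-f$. For $\beta>0$ and $q=\lfloor\beta\rfloor+1$, the class $\mathcal N_\beta(M)$ consists of the continuous densities such that
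\[
\|\Delta_y^qf\|_1+\|\Delta_y^qf\|_\infty\le M|y|^\beta,\qquad y\in\R^d.
\]
The letters $c,C$ denote positive constants that depend only on $d$, $H$ and the fixed parameters of the classes, kernels and schemes. The symbol $\asymp$ means equality up to such constants. From now on $\delta^*$ is given by \eqref{step} with $\gamma_0=dH$.

\section{Upper bounds}\label{upper}

\subsection{Definitions and assumptions}
Fix $L\ge2$, $0<\kappa\le1/2$, $R\ge0$ and $0\le\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(d,H,L,\kappa,R)>0$ is given by Lemma \ref{jac}.

\medskip\noindent\textbf{Assumptions $\mathbf{A}$}
\begin{enumerate}
\item[(i)] $b$ is $\mathcal C^1$ and $L$-Lipschitz;
\item[(ii)] for unit vectors $z$, one has $z\cdot\nabla b(x)z\le\lambda$ for all $x$, and $z\cdot\nabla b(x)z\le-\kappa$ for $x$ outside some ball of radius $R$;
\item[(iii)] $\Phi$ is a bijection of $\R^d$, and both $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz.
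\end{enumerate}
The stationary solution (see Hairer \cite{Hai}) is then adapted to $(\F_t)$; its construction is recalled after Lemma \ref{jac}. Let $\mathcal M_\beta$ be the set of pairs $(b,\Phi)$ that satisfy $A$ and have $f\in\mathcal N_\beta(M)$. Let $\mathcal M_\beta^0$ be its additive part.

For $0<h\le1$ we consider estimators of the form
\begin{equation}\label{est}
\hat f(x)=\frac1n\sum_{i=1}^nK_h(x,X_{t_i}),\qquad |K_h(x,y)|\le Ch^{-d}\mathbf 1_{\{|x-y|\le Ch\}}.
\end{equation}
Histograms and frequency polygons are of this form. So is the \emph{kernel estimator of order $q$}, for which $K_h(x,y)=K_h(x-y)$ and
\begin{equation}\label{kernel}
K_h(x)=\sum_{l=1}^q(-1)^{l+1}\binom ql(lh)^{-d}K^\circ\Big(\frac x{lh}\Big),
\end{equation}
where $K^\circ$ is a smooth probability density with compact support.

\subsection{Rates of convergence}

\begin{theorem}\label{up}
Consider any of the three schemes, with $n\delta=T$.
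\begin{enumerate}
\item Under $A$, every estimator \eqref{est} satisfies
\[
\mathrm{IV}(\hat f)+\sup_x\mathrm{Var}\,\hat f(x)\le\frac C{nh^d}\Big(1+\frac{\delta^*(h)}\delta\Big)+CT^{2H-2}.
\]
\item Let $\beta>0$. The kernel estimator of order $\lfloor\beta\rfloor+1$ with
$h=n^{-1/(2\beta+d)}\vee T^{-1/(2\beta+(d-1/H)_+)}$ satisfies, uniformly over $\mathcal M_\beta$,
\[
\MISE(\hat f)+\sup_x\E\big(\hat f(x)-f(x)\big)^2\le C\big\{n^{-2\beta/(2\beta+d)}+\rho_\beta(T)\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The memory term $T^{2H-2}$ does not depend on $h$, whereas in \cite{ANPS} it carries a factor $h^{-2d}$. For $dH<1$ and $H\le1/2$, frequent enough sampling gives the parametric rate $1/T$, whatever the dimension.
\end{remark}

\subsection{Smoothness of the density}
The next theorem converts smoothness of the drift into smoothness of the density. It is what allows us to place the alternatives of the lower bound in $\mathcal M_\beta^0$.

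\begin{theorem}\label{reg}
Assume $A$ with $\Phi=\id$. Let $\alpha\ge1$ and suppose that
\begin{equation}\label{drift}
\|\Delta_y^{\lfloor\alpha\rfloor+1}b\|_\infty\le L_1|y|^\alpha,\qquad y\in\R^d .
\end{equation}
Then $f\in\mathcal N_\beta(M)$ with $\beta=\alpha+1/H-1$ and $M=M(d,H,\alpha,L,L_1)$.
\end{theorem}

\begin{remark}
Condition \eqref{drift} always holds for $\alpha=1$. Li, Panloup and Sieber \cite{LPS} showed that the stationary density inherits the integer smoothness of the drift. For drifts of low regularity and finite time horizons, Besov estimates with a gain of derivatives appear in \cite{OT,AGRT}. Our proof is a multiscale version of the short-time approximation method of \cite{FP,DF}.
\end{remark}

\section{Lower bounds}\label{lower}

In this section $M\ge M_0(d,H,\beta)$, a constant large enough for the classes to contain the alternatives constructed in Section \ref{proofs}.

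\subsection{Rates of convergence}

\begin{theorem}\label{lowT}
Let $\beta>1/H$. Every estimator based on $(X_t)_{0\le t\le T}$ satisfies
\[
\sup_{\mathcal M_\beta^0}\MISE(\hat f)\ge c\,\rho_\beta(T).
\]
The same bound holds for the quadratic risk at any given point.
\end{theorem}

\begin{theorem}\label{lown}
Let $\beta>0$. For every design of $n$ times in $\R$, every estimator based on these times and on $X_{t_1},\dots,X_{t_n}$ satisfies
\[
\sup_{\mathcal M_\beta}\MISE(\hat f)\ge c\,n^{-2\beta/(2\beta+d)},
\]
with $c$ independent of the design. The same bound holds for the quadratic risk at any given point.
\end{theorem}

\begin{remark}
For $\alpha>1$, the drifts used to prove Theorem \ref{lowT} can be taken to satisfy \eqref{drift} with any given $L_1>0$. So $\rho_{\alpha+1/H-1}(T)$ is also the minimax rate over the additive models defined by $A$ and \eqref{drift}, with no assumption on $f$.
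\end{remark}

\subsection{Minimal time of observation}

\begin{corollary}\label{main}
Let $\beta>1/H$. The following statements hold for the MISE and for the quadratic risk at a given point.
\begin{enumerate}
\item For a continuous record on $[0,T]$, the minimax risk over $\mathcal M_\beta^0$ or $\mathcal M_\beta$ is of order $\rho_\beta(T)$.
\item The minimax risk over $\mathcal M_\beta$, minimized over all designs of $n$ times in $[0,T]$, is of order $n^{-2\beta/(2\beta+d)}+\rho_\beta(T)$. Periodic sampling attains this order.
\item Put $h_n=n^{-1/(2\beta+d)}$ and
\[
T_n^*=n\delta^*(h_n)\vee h_n^{-\beta/(1-H)}.
\]
The rate $n^{-2\beta/(2\beta+d)}$ is attainable over $\mathcal M_\beta$ with designs in $[0,T_n]$ if and only if $\liminf T_n/T_n^*>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $H\le1/2$ one has $T_n^*=n\delta^*(h_n)$, which is the formula of \cite{Lej}. If $H>(\beta+d)/(2\beta+d)$, then $T_n^*/n\to\infty$, so no design with bounded steps reaches the i.i.d.\ rate. For example, let $d=1$, $\beta=2$ and $H>1/2$. Although $\gamma_0<1$, the rate $n^{-4/5}$ requires a time $n^{2/(5-5H)}$ rather than $n^{4/5}$, and this exceeds $n$ when $H>3/5$. There is no conflict with \cite{Lej}, whose integrability assumption fails here. The value $3/5$ corresponds to the threshold of Hall and Hart \cite{HH} for kernel estimators of moving averages.
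\end{remark}

\section{Discussion}\label{disc}

For a fixed $\beta$, the order of $T_n^*$ is nondecreasing in $H\in(1/\beta,1)$. The principle that rough paths can be observed for less time is therefore a property of the statistical experiment, and not only of particular estimators. Two mechanisms are involved. Locally, a path needs a time $h^{1/H}$ to leave a cell of side $h$, which gives \eqref{step}. Globally, a constant added to the drift can only be detected at size $T^{H-1}$, which gives the term $T^{2H-2}$.

Four restrictions remain. The repulsion $\lambda$ must be small, so deep multiple wells are excluded. Theorem \ref{lown} perturbs $\Phi$, just as \cite{AG3} perturbs the diffusion coefficient in the scalar Markov case; we do not prove it for $\mathcal M_\beta^0$. The bandwidth uses $\beta$ and $H$. Finally, the sampling times may not depend on the observations.

\section{Proofs}\label{proofs}

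We begin with the standard tools. For a continuous function $g:\R\to\R^d$ with compact support, put
\[
\|g\|_*^2=\frac1{2\pi}\int|\hat g(\xi)|^2|\xi|^{2H-1}\dd\xi .
\]
If this is finite, let $\mathcal Ig$ be the left-sided fractional integral of $g$ of order $1/2-H$, which is a fractional derivative when $H>1/2$ (see \cite{SKM}). The map $\mathcal I$ is causal, and
\[
\|\mathcal Ig\|_2=\|g\|_*,\qquad\int k(t-s)(\mathcal Ig)_s\,\dd s=\int_{-\infty}^tg_s\,\dd s .
\]
Thus adding the drift $\mathcal Ig$ to $W$ adds the drift $g$ to $B$. For random $g$, Plancherel's formula gives
\begin{align}
\E\|g\|_*^2&=C\iint\E|g_t-g_s|^2|t-s|^{-2H}\dd s\,\dd t&&(H>\tfrac12),\label{norm1}\\
\E\|g\|_*^2&\le C\tau^{-2H}\sup_\xi\E|\hat g(\xi)|^2+C\tau^{1-2H}\E\|g\|_2^2&&(H\le\tfrac12,\ \tau>0).\label{norm2}
\end{align}
For the second line, split the integral at $|\xi|=1/\tau$.

We write $\KL$ for the Kullback--Leibler divergence. F\"ollmer's inequality (see \cite{Leh}) says that, for an adapted drift $u$, the divergence of the law of $W+\int u$ from that of $W$ is at most $\frac12\E\|u\|_2^2$. We use the Malliavin derivative $D$, its duality with the It\^o integral and the Clark--Ocone formula \cite{Nua}.

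Finally, $Y$ denotes the stationary solution for $b(x)=-x$. Its coordinates are independent centered Gaussian processes with spectral density $|\xi|^{1-2H}/\{2\pi(1+\xi^2)\}$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{last}
Let $\tau_0=\frac12\wedge\frac{\ln(3/2)}{L'}$. Suppose that an adapted process satisfies $\dd S_r=b_r(S_r)\dd r+\dd B_r$ on $[t-\tau_0,t]$, with deterministic $L'$-Lipschitz functions $b_r$. Then, with constants depending on $L'$:
\begin{enumerate}
\item[(a)] $\E[|\phi(S_t)|\mid\F_{t-u}]\le C(u\wedge1)^{-dH}\|\phi\|_1$ for $u>0$;
\item[(b)] if $N=\int_{t-1}^te_s\cdot\dd W_s$ and $e$ is $\F_{t-1}$-measurable, then $\E[|\phi(S_t)||N|^l\mid\F_{t-1}]\le C_l\|\phi\|_1\|e\|_2^l$ for $l\ge1$;
\item[(c)] given $\F_{t-\tau_0}$, the probability that $S_t$ is outside a prescribed ball of radius $R$ is at least $p_0=p_0(d,H,L',R)>0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For $\tau\le\tau_0$ let $Z=(W_t-W_{t-\tau})/\sqrt\tau$. It is independent of the $\sigma$-field $\mathcal G$ generated by $\F_{t-\tau}$ and the Brownian bridge of $W$ on $[t-\tau,t]$. On this interval,
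\[
B_r-B_{t-\tau}=B'_r+c_H\tau^H\Big(\frac{r-t+\tau}\tau\Big)^{H+1/2}Z,\qquad c_H=1/\Gamma(H+3/2),
\]
where $B'$ is continuous and $\mathcal G$-measurable. Given $\mathcal G$, we therefore have $S_t=F(Z)$, and Gronwall's lemma yields
\begin{equation}\label{bilip}
\mathrm{Lip}\big(F-c_H\tau^H\id\big)\le(e^{L'\tau}-1)c_H\tau^H\le\tfrac12c_H\tau^H .
\end{equation}
So $F$ is a bi-Lipschitz bijection. For any function $w\ge0$, possibly depending on $\mathcal G$, a change of variables gives
\[
\E[|\phi(S_t)|w(Z)\mid\mathcal G]\le C\tau^{-dH}\|\phi\|_1\sup_ze^{-|z|^2/2}w(z).
\]
Taking $w=1$ and $\tau=u\wedge\tau_0$ proves (a). For (b), take $\tau=\tau_0$ and write $N=N'+\bar e\cdot Z$. Here $\bar e$ and $N'$ are $\mathcal G$-measurable, $|\bar e|\le\|e\|_2$, and $N'$ is centered Gaussian with variance at most $\|e\|_2^2$ given $\F_{t-1}$. The supremum is then at most $C_l(|N'|^l+\|e\|_2^l)$. For (c), the preimage of the ball under $F$ has diameter at most $4R/(c_H\tau_0^H)$, so its Gaussian measure is bounded away from one. ~~$\blacksquare$

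\medskip
The next lemma follows an idea of Li and Sieber \cite{LS}, also used in \cite{ANPS}. Let $J_{t,r}$ solve $\partial_tJ_{t,r}=\nabla b(S_t)J_{t,r}$ with $J_{r,r}=I$.

\begin{lemma}\label{jac}
There is $\lambda_0>0$ such that, under $A(i)(ii)$ with $\lambda\le\lambda_0$, every adapted solution on $[r,\infty)$ satisfies $\E[\|J_{t,r}\|^2\mid\F_r]\le Ce^{-c(t-r)}$.
\end{lemma}

\noindent\textbf{Proof.} Let $O\in[0,1]$ be the time spent outside the ball during $[r,r+1]$. Lemma \ref{last}(c) gives $\E[O\mid\F_r]\ge p_0/2$, and
\[
\|J_{r+1,r}\|^2\le e^{2\lambda-2\kappa O}\le e^{2\lambda}\{1-(1-e^{-2\kappa})O\}.
\]
Choose $\lambda_0$ with $e^{2\lambda_0}\{1-(1-e^{-2\kappa})p_0/2\}<1$, and iterate. ~~$\blacksquare$

\medskip
Consider the solutions started from $0$ at times $r$ and $r'\in[r-1,r]$. Integrating the Jacobian along the segment between their values at time $r$ shows that their $L_2$ distance at time $t$ is at most $C(1+|b(0)|)e^{-c(t-r)}$. They therefore converge as $r\to-\infty$. The limit is the adapted stationary solution $S$, and
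\begin{equation}\label{mom}
\E|S_0|^2\le C,\qquad\E|S_t-S_s|^2\le C|t-s|^{2H}\qquad\text{if }|b(0)|\le1 .
\end{equation}

Given $\F_r$, the variable $S_t$ is Malliavin differentiable in the increments of $W$ after $r$, with
\[
D_sS_t=k(t-s)I+\int_s^t\nabla b(S_u)D_sS_u\,\dd u,\qquad r<s<t .
\]
Put $m(u)=u^{H-1/2}$ for $0<u\le1$. For $u>1$ put $m(u)=u^{H-3/2}$ if $H\ne1/2$, and $m(u)=u^{-2}$ if $H=1/2$. Then $m\in L_2$, and $m\in L_1$ when $H\le1/2$. We have
\begin{equation}\label{deriv}
\E\big[\|D_sS_t\|^2\mid\F_s\big]^{1/2}\le Cm(t-s).
\end{equation}
For $t\le s+1$ this holds pathwise, by Gronwall's lemma. For larger $t$ it follows from Lemma \ref{jac} and the identity $D_sS_t=J_{t,s+1}D_sS_{s+1}+\int_{s+1}^tJ_{t,u}k'(u-s)\dd u$.

Apply the Clark--Ocone formula after time $r$ and let $r\to-\infty$. Since $\F_{-\infty}$ is trivial, every Lipschitz $\phi\in\mathcal C^1$ satisfies
\begin{equation}\label{CO}
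\phi(S_t)-\E\phi(S_t)=\int_{-\infty}^t\E[D_s\phi(S_t)\mid\F_s]\cdot\dd W_s .
\end{equation}
An integration by parts of Bismut type now removes the derivative of $\phi$ at long lags. We make the control known one unit of time in advance, which allows the norm $\|\phi\|_1$ to appear without loss.

\begin{lemma}\label{bismut}
For $s\le t-3$ there are random vectors $N_{s,t}$ such that, for all $\phi\in L_1$,
\begin{gather}
\E[\phi(S_t)\mid\F_{t-3}]-\E\phi(S_t)=\int_{-\infty}^{t-3}\E[\phi(S_t)N_{s,t}\mid\F_s]\cdot\dd W_s,\label{rep}\\
\E|N_{s,t}|\le Cm(t-s),\qquad\E[|\phi(S_t)||N_{s,t}|\mid\F_s]\le Cm(t-s)\|\phi\|_1.\label{weight}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} Let $\eta_r$ be the $i$th column of $D_sS_r$ and $e_i$ the $i$th basis vector. Take a smooth function $\chi$ equal to $0$ before $t-2$ and to $1$ after $t-1$. Then
\[
(\chi\eta)'_r=\nabla b(S_r)\chi_r\eta_r+g_r,\qquad g_r=\chi'_r\eta_r+\chi_rk'(r-s)e_i .
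\]
Cut $g$ off smoothly between $t$ and $t+1$. It is adapted, and its whole path is $\F_{t-1}$-measurable. Its $\mathcal C^1$ norm is at most $CQ$, where $Q=|\eta_{t-2}|+m(t-s)$. So $u=\mathcal Ig$ has the same measurability properties, and $\|u\|_2\le CQ$.

The derivative of $S$ in the direction $u$ solves the same linear equation as $\chi\eta$ up to time $t$. It therefore equals $\eta_t$ at time $t$. For $\phi\in\mathcal C_c^1$, duality gives
\[
\E[\nabla\phi(S_t)\cdot\eta_t\mid\F_{t-2}]=\E\Big[\phi(S_t)\int_{t-2}^tu_r\cdot\dd W_r\Bigm|\F_{t-2}\Big].
\]
Take this stochastic integral as the $i$th coordinate of $N_{s,t}$, and split it at $t-1$. The first part is $\F_{t-1}$-measurable and is handled by Lemma \ref{last}(a). The second is handled by Lemma \ref{last}(b). Since $\E[Q\mid\F_s]\le Cm(t-s)$ by \eqref{deriv}, we obtain \eqref{weight}. Formula \eqref{rep} follows from \eqref{CO} for $\phi\in\mathcal C^1_c$, and both its sides are continuous from $L_1(\R^d)$ to $L_2(P)$. ~~$\blacksquare$

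\subsection{Upper bounds}

\subsubsection{Proof of Theorem \ref{up}}
Let $\phi_x=K_h(x,\Phi(\cdot))$. Then $|\phi_x|\le Ch^{-d}$, $\|\phi_x\|_1\le C$ and $\int|\phi_x(y)|\dd x\le C$. Write
\[
\phi_x(S_t)-\E\phi_x(S_t)=U_t+V_t,\qquad U_t=\phi_x(S_t)-\E[\phi_x(S_t)\mid\F_{t-3}].
\]
We have $\E U_0U_u=0$ for $u\ge3$. For $0\le u<3$, Lemma \ref{last}(a) gives
\[
|\E U_0U_u|\le C\,\E|\phi_x(S_0)|\,(h^{-d}\wedge u^{-dH}).
\]
By Lemma \ref{bismut} and It\^o's isometry,
\[
|\E V_0V_u|\le C\int_3^\infty\E\big[|\phi_x(S_0)||N_{-r,0}|\big]m(r+u)\,\dd r .
\]
For both covariances, the supremum and the integral over $x$ are thus at most $CG(u)$, where
\[
G(u)=(h^{-d}\wedge u^{-dH})\mathbf 1_{\{u<3\}}+\int_3^\infty m(r)m(r+u)\,\dd r .
\]
The function $G$ is nonincreasing. Its first term has integral at most $Ch^{-d}\delta^*(h)$. Its second term is bounded, is integrable if $H\le1/2$, and is at most $Cu^{2H-2}$ if $H>1/2$.

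For each scheme, $\sum_{j>i}\E G(t_j-t_i)\le C\delta^{-1}\int_0^TG$. For periodic times this follows from monotonicity. For the two random schemes, the lags have total density at most $C_1/\delta$, and those exceeding $T$ contribute at most $nG(T)\le\delta^{-1}\int_0^TG$. The conditional mean of $\hat f$ does not depend on the times. Treating the sums of the $U_{t_i}$ and of the $V_{t_i}$ separately, we get
\[
\mathrm{IV}(\hat f)+\sup_x\mathrm{Var}\,\hat f(x)\le\frac{CG(0)}n+\frac CT\int_0^TG(u)\,\dd u,
\]
which proves the first part.

For the kernel \eqref{kernel}, one has $f-K_h*f=(-1)^q\int(\Delta^q_{-hy}f)K^\circ(y)\dd y$. The bias is therefore $O(h^\beta)$ in $L_1$ and in $L_\infty$, hence in $L_2$. The stated choice of $h$ gives the second part. ~~$\blacksquare$

\subsubsection{Proof of Theorem \ref{reg}}
Let $h_j=2^{-j}$ for $j\ge0$, and $b_j=K_{h_j}*b$ with the kernel \eqref{kernel} of order $\lfloor\alpha\rfloor+1$. Then
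\begin{equation}\label{moll}
\|b-b_j\|_\infty\le Ch_j^\alpha,\qquad\|\nabla^{i+1}b_j\|_\infty\le C_ih_j^{-i},\qquad\|\nabla^i(b_{j+1}-b_j)\|_\infty\le C_ih_j^{\alpha-i}
\end{equation}
for $i\ge0$. The last bound uses $b_{j+1}-b_j=K_{h_{j+1}}*(b-b_j)-K_{h_j}*(b-b_{j+1})$. Take $\tau_0$ from Lemma \ref{last}, for a common Lipschitz constant of $b$ and the $b_j$, and put $\tau_j=\tau_0h_j^{1/H}$.

Let $S^j$ coincide with $S$ until $-\tau_j$ and then follow the drift $b_j$, with the same noise. Let $f_j$ be the density of $S_0^j$. Since $S^j_0\to S_0$, the $f_j$ converge weakly to $f$. We interpolate between $S^j$ and $S^{j+1}$. For $\epsilon\in[0,1]$, let $S^{j,\epsilon}$ start from $S_{-\tau_j}$ and follow the drift
\[
b_j+\epsilon(b-b_j)\ \text{ on }[-\tau_j,-\tau_{j+1}),\qquad\tilde b=b_j+\epsilon(b_{j+1}-b_j)\ \text{ on }[-\tau_{j+1},0].
\]
Use the decomposition in the proof of Lemma \ref{last}, with $t=0$ and $\tau=\tau_{j+1}$, to write $S_r^{j,\epsilon}=F_r(\epsilon,Z)$ on the second interval. We claim that
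\begin{equation}\label{Fder}
|\nabla_z^{i+1}F_r|\le C_ih_j,\qquad|\nabla_z^i\partial_\epsilon F_r|\le C_i\tau_jh_j^\alpha,\qquad i\ge0,
\end{equation}
with deterministic constants. The first bound follows by induction from the chain rule and Gronwall's lemma, because a factor $\nabla^l\tilde b=O(h_j^{1-l})$ always comes with $l$ derivatives of $F$. Next, $y=\partial_\epsilon F$ solves
\[
y'=\nabla\tilde b(F)\,y+(b_{j+1}-b_j)(F).
\]
Its value at $-\tau_{j+1}$ is $O(\tau_jh_j^\alpha)$ and does not depend on $z$. By \eqref{moll}, all $z$-derivatives of the coefficient are $O(1)$, and those of the source are $O(h_j^\alpha)$. This gives the second bound.

By \eqref{bilip} and \eqref{Fder}, the matrix $(\nabla_zF_0)^{-1}$ and all its derivatives are $O(h_j^{-1})$. Let $\phi\in\mathcal C_c^\infty$ and let $\nu$ be a multi-index of length $i$. Integrating by parts $i+1$ times in the Gaussian variable $Z$, we obtain
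\begin{align*}
\Big|\frac{\dd}{\dd\epsilon}\E\,\partial^\nu\phi(S_0^{j,\epsilon})\Big|
&=\big|\E[\nabla\partial^\nu\phi(F_0)\cdot\partial_\epsilon F_0]\big|\\
&\le C_i\tau_jh_j^{\alpha-1-i}\,\E\big[|\phi(S_0^{j,\epsilon})|(1+|Z|)^{i+1}\big]
\le C_ih_j^{\beta-i}\big(\|\phi\|_1\wedge\|\phi\|_\infty\big).
\end{align*}
The bound by $\|\phi\|_1$ comes from Lemma \ref{last}(a)(b), applied to $S^{j,\epsilon}$ extended by $S$ before $-\tau_j$. By duality, $\nabla^i(f_{j+1}-f_j)$ is $O(h_j^{\beta-i})$ in $L_\infty$ and in $L_1$. The same integration by parts shows that $\nabla^if_0$ is $O(1)$ in both norms. Hence, in both norms and with $q=\lfloor\beta\rfloor+1$,
\[
\|\Delta_y^qf\|\le C\sum_{j\ge0}h_j^\beta\big(1\wedge(|y|/h_j)\big)^q\le C|y|^\beta .\qquad\blacksquare
\]

\subsection{Lower bounds}

We use two classical facts \cite{Tsy}. Consider finitely many laws $P_\theta$, $\theta\in\Theta$, whose targets in a Hilbert space are pairwise at distance at least $a$, and give $\Theta$ the uniform prior. The quadratic Bayes risk is at least $ca^2$ in each of the following cases:
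\begin{itemize}
\item[--] $|\Theta|=2$ and one of the two divergences is at most $C$ (two-point bound);
\item[--] $|\Theta|\ge16$ and $\max_\theta\KL(P_\theta\|\bar P)\le\frac14\ln|\Theta|$ for some law $\bar P$ (Fano's inequality).
\end{itemize}
All our bounds will be Bayes bounds in $L_2([-1,1]^d)$ for finite priors. Such a Bayes risk is the integral of the pointwise Bayes risks, so a bound of the same order holds at some point of the cube. Both classes are invariant under translations of the state space, so it holds at any given point. It therefore suffices to treat the integrated risk.

\subsubsection{Perturbations of a linear drift}
Let $\chi:\R\to[0,1]$ equal $1$ on $[0,T]$ and $0$ outside $[-1,T+1]$, with $\mathcal C^2$ norm bounded independently of $T$. Let $P_v^T$ be the law on $[0,T]$ of the stationary solution with drift $-x+v(x)$. This drift satisfies $A$ whenever $v\in\mathcal C^1$ and $\|\nabla v\|_\infty\le1/2$.

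\begin{lemma}\label{KL}
Let $v,\bar v$ be two such functions, with $|v(0)|,|\bar v(0)|\le1$, and let $S$ be the solution for $v$. Then
\[
\KL(P_v^T\|P_{\bar v}^T)\le\E\|\chi\,(v-\bar v)(S)\|_*^2+C.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\bar S$ be the solution for $\bar b=-\id+\bar v$ with the same noise, and put $S^\chi=\chi S+(1-\chi)\bar S$. Then $\dd S^\chi=\{\bar b(S^\chi)+g\}\dd t+\dd B$, where
\[
g=\chi\,(v-\bar v)(S)+g^0,\qquad g^0=\chi\bar b(S)+(1-\chi)\bar b(\bar S)-\bar b(S^\chi)+\chi'(S-\bar S).
\]
The process $g^0$ vanishes outside $[-1,0]\cup[T,T+1]$. By \eqref{mom}, $\E|g_t^0|^2\le C$ and $\E|g^0_t-g^0_s|^2\le C|t-s|^{2H}$. So \eqref{norm1} and \eqref{norm2} give $\E\|g^0\|_*^2\le C$.

The process $S^\chi$ equals $\bar S$ until time $-1$. By pathwise uniqueness, it is the functional $\bar S$ evaluated at $W+\int\mathcal Ig$. It also equals $S$ on $[0,T]$. F\"ollmer's inequality, applied given $\F_{-1}$, and data processing bound the divergence by $\frac12\E\|g\|_*^2$. ~~$\blacksquare$

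\medskip
Fix an integer $p\ge2/H$. Call a real function $\phi$ \emph{$h$-oscillating} if $\phi=h^p\partial_1^p\phi_0$ with $\|\nabla^i\phi_0\|_\infty\le Ch^{-i}$ for $0\le i\le p+3$. If $Z$ is Gaussian with any mean and covariance $s^2I$, then moving $\partial_1^p$ onto its density gives
\begin{equation}\label{osc}
|\E\nabla^i\phi(Z)|\le Ch^{-i}\big(1\wedge(h/s)\big)^p,\qquad 0\le i\le2 .
\end{equation}
The first part of the next lemma replaces the Fokker--Planck equation. The second part measures the information carried by an oscillating drift.

\begin{lemma}\label{resp}
Let $S$ have drift $-x+v(x)$, where $v$ is odd and $\mathcal C^1$, with $\|v\|_\infty\le\varepsilon h$ and $\|\nabla v\|_\infty\le\varepsilon\le1/2$. Let $\phi$ be even and $h$-oscillating. Put $\tau=h^{1/H}$, and let $\tau\le\sigma\le1$.
\begin{enumerate}
\item[(a)] One has
\[
\Big|\E\phi(S_0)-\int_0^\sigma e^{-r}\E[\nabla\phi(Y_0)\cdot v(Y_{-r})]\,\dd r\Big|\le C\big\{(\tau/\sigma)^{pH}+\sigma\varepsilon^2\big\}.
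\]
\item[(b)] If $(\tau/\sigma)^{pH}+\sigma\varepsilon\le\tau$, then $\psi=h\nabla\phi$ satisfies $\E\|\chi\psi(S)\|_*^2\le CT\tau^{1-2H}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Variation of constants gives $S_t=Y_t+\int_0^\infty e^{-r}v(S_{t-r})\dd r$. For $0<u\le1$ put
\[
S_t^{[u]}=Y_t+\int_u^\infty e^{-r}v(S_{t-r})\,\dd r .
\]
Both $S_t$ and $S_t^{[u]}$ are within $\varepsilon h$ of $Y_t$, and $|S_t-S_t^{[u]}|\le u\varepsilon h$. Given $\F_{t-u}$, the vector $S^{[u]}_t$ is Gaussian with the same covariance $s^2I$ as $Y_t$. Lemma \ref{last}(a), applied to $Y$, shows that $s\ge cu^H$.

(a) By \eqref{osc}, $|\E\phi(S_0^{[\sigma]})|\le C(\tau/\sigma)^{pH}$. Moreover,
\[
\phi(S_0)-\phi(S_0^{[\sigma]})=\nabla\phi(\zeta)\cdot\int_0^\sigma e^{-r}v(S_{-r})\,\dd r
\]
for some $\zeta$ within $\varepsilon h$ of $Y_0$. Replacing $\zeta$ by $Y_0$, and then $S_{-r}$ by $Y_{-r}$, costs at most $C\sigma\varepsilon^2$ each time.

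(b) For $H=1/2$ it suffices that $\psi$ is bounded. For $H>1/2$, the increments of $\chi\psi(S)$ at lag $r$ have second moment at most $C\{1\wedge(r/\tau)^{2H}\}$, by \eqref{mom}. They vanish unless one of the two times is in $[-1,T+1]$, and \eqref{norm1} concludes.

Let $H<1/2$. Since $v$ and $\psi$ are odd, $\E\psi(S_t)=0$. Let $\mu(r)$ be the $L_2(P)$ norm of $\E[\nabla\psi(S_r)D_0S_r\mid\F_0]$, and take $u=\sigma\wedge(r/2)$. The matrix
\[
\tilde D=D_0Y_r+\int_u^re^{-t}\nabla v(S_{r-t})D_0S_{r-t}\,\dd t
\]
is $\F_{r-u}$-measurable, because $D_0Y_r$ is deterministic. By \eqref{deriv}, it differs from $D_0S_r$ by at most $C\sigma\varepsilon m(r)$ in $L_2(P)$. Also $|\nabla\psi(S_r)-\nabla\psi(S_r^{[u]})|\le C\sigma\varepsilon/h$. Make these two replacements, condition on $\F_{r-u}$ and apply \eqref{osc}. This gives
\[
\mu(r)\le\frac{Cm(r)}h\Big\{\Big(1\wedge\frac\tau u\Big)^{pH}+\sigma\varepsilon\Big\}
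\le\frac{Cm(r)}h\Big\{\Big(1\wedge\frac\tau r\Big)^{pH}+\tau\Big\}.
\]
Since $m\in L_1$ and $h=\tau^H$, we get $\|\mu\|_1\le Ch^{-1}(\tau^{H+1/2}+\tau)\le C\tau^{1/2}$. By \eqref{CO}, It\^o's isometry and the inequalities of Minkowski and Young,
\[
\E\Big|\int e^{-\mathrm i\xi t}\chi_t\psi(S_t)\,\dd t\Big|^2\le\int\Big(\int_s^\infty\chi_t\,\mu(t-s)\,\dd t\Big)^2\dd s\le CT\tau .
\]
Now apply \eqref{norm2}. ~~$\blacksquare$

\subsubsection{A family of oscillating functions}
Let $\omega$ be the $d$-fold tensor product of a compactly supported orthonormal wavelet of class $\mathcal C^{p+3}$ with at least $p$ vanishing moments \cite{Dau}, where $p>\beta$. Then $\omega$ is the $p$th derivative in $x_1$ of a compactly supported function. For small dyadic $h$, choose $N_h\asymp h^{-d}$ points $z\in\mathbb Z^d$ for which the functions $\omega(\cdot/h-z)$ have disjoint supports in $(0,1)^d$. Put
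\[
\phi_{h,\theta}(x)=\sum_z\theta_z\{\omega(x/h-z)+\omega(-x/h-z)\},\qquad\theta\in[-1,1]^{N_h}.
\]
These functions are even and $h$-oscillating. Their linear spans for different $h$ are orthogonal in $L_2([-1,1]^d)$, and we write $\Pi_h$ for the orthogonal projections onto them. The Varshamov--Gilbert lemma \cite{Tsy} gives $\Theta_h\subset\{0,1\}^{N_h}$ with $\ln|\Theta_h|\ge ch^{-d}$ and Hamming distances at least $N_h/8$. For distinct $\theta,\theta'\in\Theta_h$, the difference $\phi=\phi_{h,\theta}-\phi_{h,\theta'}$ therefore satisfies
\begin{equation}\label{VG}
\|h^i\partial_1^i\phi\|_2\asymp1,\qquad i=0,1,2 .
\end{equation}

\subsubsection{Proof of Theorem \ref{lowT}}
\noindent\emph{Parametric terms} -- Apply Lemma \ref{KL} with $\bar v=0$ and $v=T^{H-1}e_1$. Since $|\hat\chi(\xi)|\le C(T\wedge|\xi|^{-1})$, we have $\|\chi\|_*^2\le CT^{2-2H}$, and the divergence is bounded. The two densities are Gaussian and differ by the translation $v$. This gives the bound $cT^{2H-2}$, which also settles all bounded values of $T$.

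For $H\ge1/2$ this term dominates $1/T$. For $H<1/2$, take $v(x)=-\epsilon x$ with $\epsilon=T^{-1/2}/2$. The solution is centered Gaussian with uniformly bounded spectral density, so \eqref{norm2} with $\tau=1$ bounds the divergence. By self-similarity, its variance is $(1+\epsilon)^{-2H}$ times that of $Y$. This gives the bound $c/T$. It remains to treat $dH\ge1$ and large $T$.

\medskip\noindent\emph{The alternatives} -- Let $\eta=\frac12\min(\beta-1/H,1)$, and fix $p$ with $\eta pH>8\beta$. Let $c_0\in(0,1]$ be a small constant. We choose a set $\mathcal H$ of dyadic scales and an amplitude $a$ as follows:
\begin{itemize}
\item[--] if $dH>1$, then $\mathcal H$ consists of one scale $h\asymp T^{-1/(2\beta+d-1/H)}$, and $a=c_0h^\beta$;
\item[--] if $dH=1$, then $\mathcal H$ consists of all dyadic $h\in[T^{-1/(8\beta)},T^{-1/(16\beta)}]$, and $a=c_0T^{-1/2}$.
\end{itemize}
Let $\underline h=\min\mathcal H$. In both cases, for all $h\in\mathcal H$,
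\begin{equation}\label{choice}
c_0h^{8\beta}\le a\le c_0\underline h^{\beta},\qquad Ta^2h^{-1/H}\le Cc_0^2h^{-d}.
\end{equation}
When $dH=1$ we even have $a\le\underline h^{4\beta}$. For $\theta=(\theta_h)\in\prod_{h\in\mathcal H}\Theta_h$, let $f_\theta$ be the stationary density for the drift $-x+v_\theta(x)$, where
\[
v_\theta=a\sum_{h\in\mathcal H}h^{2-1/H}\nabla\phi_{h,\theta_h}.
\]
Summing geometric series gives $\|\nabla v_\theta\|_\infty\le\varepsilon$ and $\|v_\theta\|_\infty\le\varepsilon\underline h$, with $\varepsilon=Ca\underline h^{-1/H}\to0$. For $\alpha=\beta+1-1/H>1$,
\[
\|\Delta_y^{\lfloor\alpha\rfloor+1}v_\theta\|_\infty\le C\sum_{h\in\mathcal H}ah^{1-1/H}(|y|/h)^\alpha\le Cc_0|y|^\alpha .
\]
Theorem \ref{reg} then shows that all the alternatives belong to $\mathcal M_\beta^0$.

Fix $h\in\mathcal H$, and put $\tau=h^{1/H}$ and $\sigma=\tau h^{-\eta}$. Uniformly in $h$, as $T\to\infty$,
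\begin{equation}\label{small}
\sigma\to0,\qquad(\tau/\sigma)^{pH}=o(a\wedge\tau),\qquad\sigma\varepsilon=o(\tau),\qquad\sigma\varepsilon^2=o(a).
\end{equation}
The second relation follows from $\eta pH>8\beta$, and the third from $\sigma\varepsilon/\tau\le C\underline h^{\beta-1/H-\eta}$. For the fourth, $\sigma\varepsilon^2/a$ is at most $Ch^{\beta-1/H-\eta}$ when $dH>1$, and at most $C\underline h^{4\beta-2/H}$ when $dH=1$.

\medskip\noindent\emph{Separation} -- Suppose that $\theta\neq\theta'$ differ only at the scale $h$. Let $\phi=\phi_{h,\theta_h}-\phi_{h,\theta'_h}$ and $\psi=h\nabla\phi$, so that $v_\theta-v_{\theta'}=(ah/\tau)\psi$. The main term of Lemma \ref{resp}(a) is linear in $v$. Subtracting the two expansions and using \eqref{small}, we find
\[
\int\phi\,(f_\theta-f_{\theta'})=\frac a\tau\int_0^\sigma e^{-r}\E[\psi(Y_0)\cdot\psi(Y_{-r})]\,\dd r+o(a).
\]
For $r\le\sigma$ and large $T$, the correlation of $Y_0$ and $Y_{-r}$ is positive. This pair can then be represented as conditionally i.i.d., so the integrand is nonnegative. Also, by \eqref{VG} and \eqref{mom},
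\[
\E[\psi(Y_0)\cdot\psi(Y_{-r})]=\E|\psi(Y_0)|^2-\tfrac12\E|\psi(Y_0)-\psi(Y_{-r})|^2\ge c-C(r/\tau)^{2H}.
\]
The integral is thus at least $c\tau$. Since $\|\phi\|_2\le C$, it follows that
\[
\|\Pi_h(f_\theta-f_{\theta'})\|_2\ge ca .
\]

\noindent\emph{Information} -- Let $\bar v$ be $v_\theta$ without its term of scale $h$. It does not depend on $\theta_h$. Lemmas \ref{KL} and \ref{resp}(b), with \eqref{choice}, give
\[
\KL(P_{v_\theta}^T\|P_{\bar v}^T)\le C(ah/\tau)^2T\tau^{1-2H}+C=CTa^2h^{-1/H}+C\le Cc_0^2h^{-d}+C .
\]
This is at most $\frac14\ln|\Theta_h|$ if $c_0$ is small and $T$ is large.

Give $\theta$ the uniform prior. Fano's inequality, applied conditionally on the other scales, yields $\E\|\Pi_h(\hat f-f_\theta)\|_2^2\ge ca^2$ for each $h$. By orthogonality, the Bayes risk is at least $ca^2|\mathcal H|$. This is of order $T^{-2\beta/(2\beta+d-1/H)}$ if $dH>1$, and of order $T^{-1}\ln T$ if $dH=1$. ~~$\blacksquare$

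\subsubsection{Proof of Theorem \ref{lown}}
We need an information bound that holds however closely the times are clustered.

\begin{lemma}\label{design}
Let $w:\R^d\to\R^d$ be odd and $\mathcal C^1$, with $\|w\|_\infty+\|\nabla w\|_\infty\le a\le1/2$. For any $t_1<\dots<t_n$, the divergence of the law of $(Y_{t_i}+w(Y_{t_i}))_{i\le n}$ from that of $(Y_{t_i})_{i\le n}$ is at most $Cna^2$, where $C=C(d,H)$.
\end{lemma}

\noindent\textbf{Proof.} Let $\Sigma$ be the covariance matrix of $(Y_{t_i})_i$, which is invertible, and let $U=(w(Y_{t_i}))_i$. A change of variables and a Gaussian integration by parts show that the divergence equals
\[
\tfrac12\E[U^\top\Sigma^{-1}U]+n\,\E\big[\operatorname{div}w-\ln\det(I+\nabla w)\big](Y_0).
\]
The second term is at most $Cna^2$. Let $g$ be Lipschitz with compact support and $g(t_i)=U_i$. Fourier inversion and the Cauchy--Schwarz inequality, weighted by the spectral density of $Y$, give $(z^\top U)^2\le z^\top\Sigma z\,(\|g\|_*^2+\|g'\|_*^2)$ for every $z\in\R^{nd}$. Therefore
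\[
U^\top\Sigma^{-1}U\le\|g\|_*^2+\|g'\|_*^2 .
\]
Put $V_t=(1-\min_i|t-t_i|)_+\,w(Y_t)$, so that $\E|V_t-V_s|^2\le Ca^2|t-s|^{2H}$. We take for $g$ the piecewise linear interpolant of $V$ at the knots $t_i-1,t_i,t_i+1$, extended by zero. There are fewer than $3n$ bounded mesh intervals. Those on which $g$ does not vanish have length at most $1$, and their total length is at most $2n$.

By Plancherel's formula,
\[
\|g'\|_*^2=C\int_0^\infty\!\!\int|g(t+r)-2g(t)+g(t-r)|^2\,\dd t\,\frac{\dd r}{r^{2+2H}} .
\]
The integrand vanishes unless the window $[t-r,t+r]$ contains a knot. In that case, any increment of $g$ within the window is a sum of at most one increment between two knots of the window and at most two increments inside single mesh intervals. Each of these intervals has an endpoint in the window.

An increment inside a mesh interval $I$ has second moment at most $Ca^2(|I|^{2H}\wedge r^2|I|^{2H-2})$. An increment between two knots has second moment at most
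\[
Ca^2\Big(\sum|I|\Big)^{2H}\le Ca^2r^{2H}\sum(|I|/r)^{\min(2H,1)},
\]
where the sums run over the mesh intervals contained in the window. Altogether,
\[
\E|g(t+r)-2g(t)+g(t-r)|^2\le Ca^2r^{2H}\sum_I\Lambda(|I|/r),\qquad\Lambda(x)=x^{\min(2H,1)}\wedge x^{2H-2},
\]
where $I$ now runs over the bounded mesh intervals with an endpoint in the window. For given $I$ and $r$, the corresponding values of $t$ have measure at most $4r$. Since $\int_0^\infty\Lambda(x)\,\dd x/x<\infty$, each $I$ contributes at most $Ca^2$. So $\E\|g'\|_*^2\le Cna^2$.

It remains to bound $\E\|g\|_*^2$. We have $\|g\|_2^2\le2na^2$. This suffices for $H\ge1/2$, because $|\xi|^{2H-1}\le1+|\xi|^{2H+1}$. Let $H<1/2$. Since $w(Y_t)$ is centered, \eqref{CO} and \eqref{deriv} give
\[
|\E[w(Y_0)\cdot w(Y_u)]|\le Ca^2\int_0^\infty m(r)m(r+|u|)\,\dd r\le Ca^2(1+|u|)^{H-3/2}.
\]
Each $g(t)$ is a combination, with coefficients in $[0,1]$, of two values of $w(Y)$ at times within $1$ of $t$. So the same integrable bound holds for $|\E[g(t)\cdot g(t+u)]|$. Hence $\sup_\xi\E|\hat g(\xi)|^2\le Cna^2$, and \eqref{norm2} with $\tau=1$ concludes. ~~$\blacksquare$

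\medskip
We now prove the theorem. Take a sufficiently small dyadic $h\asymp n^{-1/(2\beta+d)}$, and $a=c_0h^\beta$. Let $b(x)=-x$, and for $\theta\in\Theta_h$ define $\Phi_\theta$ by
\[
\Phi_\theta^{-1}(x)=x+ah^2\partial_1\phi_{h,\theta}(x)\,e_1 .
\]
Then $\Phi_\theta-\id$ is odd with $\mathcal C^1$ norm at most $Ca$, so $A$ holds. If $\gamma$ is the density of $Y_0$, then
\[
f_\theta=(\gamma\circ\Phi_\theta^{-1})\,(1+ah^2\partial_1^2\phi_{h,\theta}).
\]
The function $f_\theta-\gamma$ is supported in $[-1,1]^d$, and its derivatives of order $i\le\lfloor\beta\rfloor+1$ are $O(ah^{-i})$. Hence $f_\theta\in\mathcal N_\beta(M_0)$. Moreover,
\[
f_\theta-f_{\theta'}=a\gamma h^2\partial_1^2(\phi_{h,\theta}-\phi_{h,\theta'})+O(ah),
\]
so \eqref{VG} gives $\|f_\theta-f_{\theta'}\|_2\ge ca$ for $\theta\ne\theta'$. Apply Lemma \ref{design} conditionally on the design. The law of the data is within divergence $Cna^2\le Cc_0^2h^{-d}$ of their law under $\Phi=\id$. For small $c_0$, Fano's inequality gives a Bayes risk of at least $ca^2\asymp n^{-2\beta/(2\beta+d)}$. ~~$\blacksquare$

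\subsubsection{Proof of Corollary \ref{main}}
A continuous record contains periodic samples of every size, and the data from any design in $[0,T]$ can be generated from it. So the first two statements follow from Theorems \ref{up}, \ref{lowT} and \ref{lown}. For the third, we must decide when $\rho_\beta(T_n)=O(h_n^{2\beta})$. The first term of \eqref{rate} satisfies this exactly when $T_n$ is at least of order $h_n^{-\beta/(1-H)}$. The second does so exactly when $T_n$ is at least of order $h_n^{-2\beta-d}\delta^*(h_n)=n\delta^*(h_n)$. ~~$\blacksquare$

\end{document}
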